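# Identifiability and the triangle inequality for the Sketched Wasserstein Distance in mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sketched Wasserstein Distance (SWD) of Bing, Bunea and Niles-Weed is the largest jointly convex extension of a ground metric from mixture components to their mixtures. It is a metric in identifiable models, and is otherwise known to violate the triangle inequality for some ground metrics. This work asks whether a well-chosen ground metric can take the place of identifiability. We consider compact families of components of finite dimension, which include all finite dictionaries of topics. If SWD is a metric for even one ground metric, we show that every continuous linear functional of the mixing measure that is identifiable on two-component mixtures is identifiable on all mixtures. Consequently, as soon as two-component mixtures are identifiable, a jointly convex metric extending the Wasserstein distance exists if and only if the whole model is identifiable. We also bound from below the distortion between SWD and any metric, and show that the distance between two mixtures can be strictly harder to estimate than the mixtures themselves. Finite dimension is essential: for every $k$, we construct a non-identifiable model in which all $k$-component mixtures have unique mixing measures and SWD is a metric.

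## 1. Introduction

This work concerns the comparison of mixture distributions whose mixing measures are not unique.

Mixtures are commonly compared through the Wasserstein distance between their mixing measures [6, 9]. Bing, Bunea and Niles-Weed [2] placed this practice on an axiomatic footing. Starting from a ground metric $d$ between components, they define the Sketched Wasserstein Distance (SWD) as the largest jointly convex extension of $d$ to mixtures. They prove that in an identifiable model it equals the Wasserstein distance between the mixing measures, and is therefore a metric.

This definition does not mention mixing measures. It thus remains available in models that are not identifiable, such as binomial mixtures or topic models with more topics than words. The triangle inequality can then fail: [2, Appendix B.1.3] gives four topics and a ground metric for which it does. On the same four topics, however, SWD is a metric when $d$ is the total variation distance (Proposition 1 below). Since the analyst chooses $d$, it is unclear whether the model or the choice is at fault. We address two questions:

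(i) Can a suitable ground metric make SWD a metric on a model that is not identifiable?

(ii) When it cannot, how far is SWD from a metric, and what is the statistical cost?

Our main result is that, for compact models of finite dimension, a positive answer to (i) requires all the non-identifiability to come from coincidences between mixtures of *two* components.

## 2. Our contributions

### 2.1. Background on the Sketched Wasserstein Distance

Let $\mathcal A$ be a set of probability distributions, called *components*, and let $\mathcal S=\mathrm{conv}(\mathcal A)$ be the set of their finite mixtures. We write $n$ for the affine dimension of $\mathcal S$. If $n<\infty$, we identify its affine hull with $\mathbb R^n$. The following condition, which is Assumption 2 of [2], is in force throughout.

**Assumption 1.** No component is a mixture of other components.

A *mixing measure* is a finitely supported probability measure on $\mathcal A$. Given a metric $d$ on $\mathcal A$, let $W(\alpha,\beta;d)$ be the Wasserstein distance of order one. The argument of [2, Appendix B.1.1] gives
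$$
\mathrm{SWD}(r,s)=\inf_{\alpha,\beta} W(\alpha,\beta;d)=\inf\Big\{\sum_i\gamma_i\,d(A_i,B_i):\ (r,s)=\sum_i\gamma_i(A_i,B_i)\Big\}. \tag{1}
$$
The first infimum runs over mixing measures of $r$ and $s$, and the second over finite convex combinations of pairs of components. If $F$ is a face of $\mathcal S$, all mixing measures of its points live on $\mathcal A\cap F$. The SWD of this submodel is therefore the restriction of SWD to $F$.

We call a mixture *identified* if it has exactly one mixing measure, and the model *identifiable* if all mixtures are identified. The model is *pairwise identifiable* if distinct mixing measures with at most two atoms give distinct mixtures. This is a much weaker requirement. By Assumption 1, no three components are collinear, and any four coplanar components form a convex quadrilateral, whose diagonals cross. Pairwise identifiability thus says only that no four components lie in a plane.

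Formula (1) was studied for quantum states by Beatty and Stilck França [1]. Closest to ours is the work of Borsoni [3], who considers (1) and its analogues of higher order on compact convex sets. He shows, for metrizable stable sets, that the construction always yields a metric if and only if the set is a simplex [3, Theorem 3.5]. On a non-simplex, this provides *some* bad choice of ground metric. Question (i) asks whether *every* choice is bad. To our knowledge it has not been studied, and its answer depends on the model.

### 2.2. The ground metrics for which SWD is a metric

The table summarizes our results on question (i).

| Model | Ground metrics making SWD a metric |
|---|---|
| Identifiable | All [2] |
| Finite, not identifiable | A Lebesgue null set (Corollary 2) |
| Compact, $n<\infty$, pairwise identifiable, not identifiable | None (Corollary 1) |
| Uniform distributions on the bases of a matroid | At least total variation and all Wasserstein distances on words (Proposition 1) |
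| $n=\infty$, $k$-component mixtures identified, not identifiable | Some, in suitable models (Theorem 4) |

The second and third rows come from Theorem 1 and its proof. In the third row the obstruction is not specific to SWD. No jointly convex metric agrees with the Wasserstein distance wherever the latter is unambiguous.

### 2.3. The size of the failure and its statistical cost

Suppose that two-component mixtures are identified. Theorem 2 shows that, with $K$ components in dimension $n$, every metric distorts SWD by a factor of at least $(K^{1/n}-1)/2$. For infinite families on a finite sample space, Theorem 3 deduces that a mixture can be estimated in SWD at rate $N^{-1/2}$, while the SWD between two mixtures cannot.

## 3. The triangle inequality reduces identifiability to two-component mixtures

Call $f:\mathcal A\to\mathbb R$ *pairwise identifiable* if $\int f\,d\alpha=\int f\,d\beta$ whenever $\alpha$ and $\beta$ have at most two atoms each and give the same mixture. By the observation on diagonals, this holds if and only if $f$ is affine on $\mathcal A\cap\Pi$ for every two-dimensional plane $\Pi$.

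**Theorem 1.** *Let $n<\infty$ and let $\mathcal A$ be compact. Suppose that SWD is a metric for some metric $d$ on $\mathcal A$. Then every continuous, pairwise identifiable $f$ is the restriction of an affine function on $\mathcal S$. In particular, $\int f\,d\alpha$ depends on $\alpha$ only through its mixture.*

*Proof.* See Appendix A.1. ∎

For a finite dictionary, the conclusion says that every affine dependency among the topics is a linear combination of dependencies among four coplanar topics.

If SWD is a metric, it is induced by a norm. The difficulty is that this norm is arbitrary, and need be neither polyhedral nor strictly convex. We extend $f$ to the boundary of $\mathcal S$ and compare its values at the two ends of a chord. The argument is an induction on the dimension of the face of the unit ball that contains the direction of the chord. Pairwise identifiability handles vertices and edges, and a Fourier argument handles all larger faces.

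**Corollary 1.** *Let $n<\infty$, and let $\mathcal A$ be compact and pairwise identifiable. The following are equivalent.*

1. *The model is identifiable.*
2. *SWD is a metric for every $d$.*
3. *SWD is a metric for some $d$.*
4. *For some $d$, there is a jointly convex metric on $\mathcal S$ that equals $W(\cdot,\cdot\,;d)$ on all pairs of identified mixtures.*

We prove this in Appendix A.2. It rules out every ground metric in the following models.

- Dictionaries of $K>p$ topics on $p\ge4$ words, in general position and satisfying Assumption 1.
- Mixtures of $\mathrm{Binomial}(m,\theta)$, $\theta\in[0,1]$, with $m\ge3$. A mixture determines the first $m$ moments of $\theta$, so no four components are coplanar, by the Vandermonde determinant.
- Mixtures of the laws $P^{\otimes m}$, $m\ge3$, with $P$ unrestricted on a sample space with at least two points. The mixtures with $P$ supported on two given points form a face isomorphic to the binomial model.

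Without pairwise identifiability, good ground metrics may exist but are exceptional.

**Corollary 2.** *Let $\mathcal A$ have $K<\infty$ elements and not be identifiable. The metrics $d$ for which SWD is a metric lie in a finite union of hyperplanes of $\mathbb R^{\binom K2}$.*

The proof is also in Appendix A.2.

**Remark 1** (The condition of Theorem 1 is not sufficient). For $\mathrm{Binomial}(2,\theta)$, the set $\mathcal S$ is planar, so the conclusion of Theorem 1 holds. It is bounded by a parabolic arc and a segment. A line crossing the segment at its midpoint contains just one component. If SWD were a metric, Lemma 2 below would force all extreme points of the unit ball to be parallel to the segment, which is impossible. We do not classify the models that fail pairwise identifiability and admit a good ground metric.

**Remark 2** (Order one is special). Let $\mathcal A$ be finite. Then SWD is piecewise linear and bounded below by a norm. Hence, for some $L$, we have $\mathrm{SWD}(r,t)\le a+Lb$, where $a\ge b$ are the values $\mathrm{SWD}(r,s)$ and $\mathrm{SWD}(s,t)$. Since $(a^{1/q}+b^{1/q})^q\ge a+qb$ for $q\ge1$, the function $\mathrm{SWD}^{1/q}$ is a metric for all large $q$. For the discrete ground metric, this is the analogue of (1) of order $q$. Corollary 1 therefore does not extend to all orders.

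## 4. Lower bounds on distortion and estimation in overcomplete models

The next result needs no compactness, but asks that two-component mixtures be identified among all mixtures.

**Theorem 2.** *Let $n<\infty$, and suppose that all mixtures of two components are identified. If a metric $\rho$ on $\mathcal S$ satisfies $\rho\le\mathrm{SWD}\le D\rho$, then*
$$|\mathcal A|\le(1+2D)^n.$$
*In particular, if $\mathcal A$ is infinite, then for no $d$ is SWD within a constant factor of a metric.*

*Proof.* See Appendix B.1. ∎

In an identifiable model, the triangle inequality turns estimators of two mixtures into an equally accurate estimator of their distance [2, Remark 2]. This implication is lost in overcomplete models. Write $\Delta_p$ for the probability simplex in $\mathbb R^p$.

**Theorem 3.** *Let $\mathcal A\subset\Delta_p$ be infinite, with all entries at least $b>0$, and suppose that all mixtures of two components are identified. Assume that $c_d\|A-B\|_1\le2d(A,B)\le C_d\|A-B\|_1$ on $\mathcal A$, with $0<c_d\le C_d<\infty$. We observe $N$ independent draws from each of $r,s\in\mathcal S$.*

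*(a) For every $\eta>0$ there are a constant $C$ and estimators $\hat r\in\mathcal S$ such that, for all $N$,*
$$\sup_{r}\mathbb P\big\{\mathrm{SWD}(\hat r,r)>C/\sqrt N\big\}\le\eta.$$

*(b) For every $C$ and all sufficiently large $N$,*
$$\inf_{\widehat W}\sup_{r,s}\mathbb P\big\{|\widehat W-\mathrm{SWD}(r,s)|>C/\sqrt N\big\}\ge1/3,$$
*where $\widehat W$ ranges over all estimators.*

*Proof.* See Appendix B.2. ∎

**Remark 3** (Binomial mixtures). Theorem 3 applies to $\mathrm{Binomial}(2k,\theta)$, with $k\ge2$ and $\theta\in[1/4,3/4]$. Indeed, mixtures of $k$ components are identified, as one sees by integrating $\prod_{i\le k}(\theta-\theta_i)^2$. Here the gap is polynomial. As in [6, 10], take two distinct $k$-atomic measures with the same first $2k-2$ moments, and rescale them to an interval of length $h$. Their mixtures satisfy $\mathrm{SWD}(r,s)\asymp h$ and $\|r-s\|_1=O(h^{2k-1})$. Testing $(r,r)$ against $(r,s)$ shows that no estimator of the distance converges uniformly faster than $N^{-1/(4k-2)}$.

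## 5. Non-identifiable models on which SWD is a metric

We show that neither pairwise identifiability nor finite dimension can be dropped from our negative results.

### 5.1. Matroid dictionaries

**Proposition 1.** *Let $\mathcal A$ consist of the uniform distributions on the bases of a matroid of rank $m\geq1$ on $\{1,\dots,p\}$. Let $d$ be the Wasserstein distance on $\Delta_p$ for any metric on the words, for instance the total variation distance. Then $\mathrm{SWD}=d$ on $\mathcal S$.*

This is an application of Edmonds' matroid intersection theorem, given in Appendix C.1. It covers the dictionary of all $\binom pm$ sets of $m$ words. It also covers the four topics of [2, Appendix B.1.3], each of which takes one word from $\{1,4\}$ and one from $\{2,3\}$.

### 5.2. Models of infinite dimension

By Theorem 2 and Corollary 1, a finite-dimensional model whose two-component mixtures are identified is identifiable whenever SWD is a metric. No compactness is needed for this. In infinite dimension, no fixed number of components suffices.

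**Theorem 4.** *For every $k\ge2$ there are a countable family $\mathcal A$ of distributions on a countable set and a metric $d$ on $\mathcal A$ such that all mixtures of at most $k$ components are identified, the model is not identifiable, and SWD is a metric.*

*Proof.* See Appendix C.2. ∎

## Appendix A: Proofs for Section 3

### A.1. Proof of Theorem 1

#### A.1.1. Lemmas used in the proof

On the linear span of $\mathcal S-\mathcal S$, define the seminorm
$$\|\xi\|=\inf\Big\{\sum_ic_i\,d(A_i,B_i):\ \xi=\sum_ic_i(A_i-B_i),\ c_i\ge0\Big\}.$$
For compact sets, the first lemma is contained in [3, Section 3.2]; see also [4]. We include a proof that requires no topology.

**Lemma 1.** *We have $\|r-s\|\le\mathrm{SWD}(r,s)$, and every metric $\rho\le\mathrm{SWD}$ satisfies $\rho(r,s)\le\|r-s\|$. If SWD is a metric, then $\|\cdot\|$ is a norm and $\mathrm{SWD}(r,s)=\|r-s\|$.*

*Proof.* The first inequality follows from (1). For the second, let $r-s=\sum_ic_i(A_i-B_i)$ with $c=\sum_ic_i>0$. Put $a=\sum_ic_iA_i/c$ and $b=\sum_ic_iB_i/c$, so that $r-s=c(a-b)$. Fix $\varepsilon\in(0,1)$ and an integer $M$ with $\lambda:=(1-\varepsilon)c/M\le\varepsilon$. Set
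$$z_j=(1-\varepsilon)\big(s+\tfrac jM(r-s)\big)+\varepsilon b,\qquad0\le j\le M.$$
For $j<M$ we can write $z_j=(1-\lambda)w+\lambda b$ with $w\in\mathcal S$, and then $z_{j+1}=(1-\lambda)w+\lambda a$. Convexity gives $\mathrm{SWD}(z_j,z_{j+1})\le\lambda\,\mathrm{SWD}(a,b)$. Applying the triangle inequality along $s,z_0,\dots,z_M,r$ yields
$$\rho(r,s)\le\varepsilon\,\mathrm{SWD}(s,b)+\sum_ic_i\,d(A_i,B_i)+\varepsilon\,\mathrm{SWD}(r,b).$$
Let $\varepsilon\to0$ and take the infimum. The last claim follows because every vector in the span is a multiple of some $r-s$. ∎

Assume now the hypotheses of Theorem 1. A *cell* is the cone generated by a nonempty proper face of the unit ball of $\|\cdot\|$. Cells are closed pointed cones that cover $\mathbb R^n$, and the norm is linear on each of them. The negative of a cell is a cell. The relative boundary of a cell of dimension at least two is a union of cells of smaller dimension.

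**Lemma 2.** *If $r,s\in\mathcal S$ and $r-s$ lies in a cell $C$, then $(r,s)=\sum_i\gamma_i(A_i,B_i)$ is a convex combination with $\gamma_i>0$ and $A_i-B_i\in C$ for all $i$. In particular, if $s$ is a component, then $r$ is a mixture of components in $s+C$.*

*Proof.* By Lemma 1, $d(A,B)=\|A-B\|$ is continuous. The convex hull of the triples $(A,B,d(A,B))$ is thus compact, and the infimum in (1) is attained. For a minimizer, $\sum_i\gamma_i\|A_i-B_i\|=\|r-s\|$. If $r=s$, all the differences vanish. Otherwise $(r-s)/\|r-s\|$ is a convex combination, with positive weights, of the normalized nonzero differences. These must lie in every face that contains it. If $s$ is a component, then $B_i=s$ for all $i$, by Assumption 1. ∎

Let $n\ge2$, and let $f:\partial\mathcal S\to\mathbb R$ be continuous and affine on each segment contained in $\partial\mathcal S$. Call $\xi\ne0$ *null* if $f(x)=f(y)$ for all $x,y\in\partial\mathcal S$ with $x-y\in\mathbb R\xi$. Writing $\sigma$ for surface measure and $\nu$ for the outer unit normal, define the real-analytic function
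$$\Phi(\omega)=\int_{\partial\mathcal S}e^{\mathrm i\omega^\top x}f(x)\,\nu(x)\,d\sigma(x)\in\mathbb C^n,\qquad\omega\in\mathbb R^n.$$
For a Euclidean unit vector $\xi$, let $U$ be the orthogonal projection of $\mathcal S$ onto $\xi^\perp$. Let $x^+(w)$ and $x^-(w)$ be the top and bottom ends of the chord of $\mathcal S$ over $w\in U$. The projection has Jacobian $|\xi^\top\nu|$ on $\partial\mathcal S$, so
$$\xi^\top\Phi(\omega)=\int_Ue^{\mathrm i\omega^\top w}\big[f(x^+(w))-f(x^-(w))\big]\,dw,\qquad\omega\perp\xi. \tag{2}$$

**Lemma 3.** *A vector $\xi\ne0$ is null if and only if $\xi^\top\Phi(\omega)=0$ for all $\omega\perp\xi$.*

*Proof.* Necessity follows from (2). Conversely, uniqueness of Fourier transforms and continuity show that the bracket in (2) vanishes in the interior of $U$. The functions $\pm\xi^\top x^\pm$ are concave and upper semicontinuous, hence continuous along segments. The bracket therefore vanishes on the boundary of $U$ as well. A chord either meets $\partial\mathcal S$ only at its ends, or is contained in $\partial\mathcal S$, in which case $f$ is affine on it. Thus $\xi$ is null. ∎

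#### A.1.2. Main argument

We use induction on $n$. For $n\le1$ there are at most two components and nothing to prove. Let $n\ge2$.

By the induction hypothesis, $f$ is affine on $\mathcal A\cap F$ for every proper face $F$. Hence
$$f\Big(\sum_i\gamma_iA_i\Big):=\sum_i\gamma_if(A_i) \tag{3}$$
is well defined for mixtures in $\partial\mathcal S$, and is affine on segments in $\partial\mathcal S$. The graph of this extension is the intersection of $\partial\mathcal S\times\mathbb R$ with $\mathrm{conv}\{(A,f(A)):A\in\mathcal A\}$. It is compact, so the extension is continuous.

By (2), subtracting a linear function $g^\top x$ from $f$ changes $\Phi(0)$ by $-\mathrm{vol}(\mathcal S)\,g$. We may therefore assume that $\Phi(0)=0$. We show that the nonzero vectors of every cell $C$ are null, by induction on $\dim C$. It follows that $f$ is constant on $\partial\mathcal S\supseteq\mathcal A$, which proves the theorem.

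**Step 1: $\dim C=1$.** Write $C=\mathbb R_+\xi$, with $\xi$ a Euclidean unit vector. Any two parallel segments lie in a plane, and $f$ is affine on the components in that plane. There is thus a constant $\kappa$ such that $f(A)-f(B)=\kappa\,\xi^\top(A-B)$ for all components with $A-B\in C$. By Lemma 2 and (3), the bracket in (2) is $\kappa$ times the length of the chord. Taking $\omega=0$ gives $\kappa\,\mathrm{vol}(\mathcal S)=0$. Hence $\kappa=0$, and $\xi$ is null by Lemma 3.

**Step 2: $\dim C=2$.** By Lemma 2 and (3), it suffices to prove that $f(A)=f(B)$ for components with $A-B\in C$. Step 1 covers the two edges of $C$. We may thus write $A-B=\xi+\eta$, where $\xi$ and $\eta$ generate these edges and are null. Let $\Pi=B+\mathrm{span}(C)$.

*Case (a): $\mathcal S\cap\Pi$ is two-dimensional.* Choose $x\in\mathcal S\cap\Pi$ off the line through $A$ and $B$, close enough to $A$ that $x-B\in C$. Lemma 2, applied to $(x,B)$, gives a third component in $\Pi$. The resulting triangle has a vertex $A'$ such that the line $A'+\mathbb R\xi$ meets the triangle in a second point. Lemma 2, applied with the cell $\mathbb R_+\xi$ or its negative, gives a component $A''\ne A'$ on this line. Since $\xi$ is null, $f(A')=f(A'')$.

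The affine function that agrees with $f$ on $\mathcal A\cap\Pi$ is therefore constant in the direction $\xi$. The same holds for $\eta$, so $f(A)=f(B)$.

*Case (b): $\mathcal S\cap\Pi$ is the segment $[B,A]$.* We follow alternating chords in a nearby section, a device used for the wave equation by John [7]. Fix an interior point $o$ of $\mathcal S$. For $\varepsilon\in(0,1)$, identify $(u,v)\in\mathbb R^2$ with
$$(1-\varepsilon)B+\varepsilon o+u\xi+v\eta,$$
and let $Q_\varepsilon$ be the set of such points in $\mathcal S$. Its interior in $\mathbb R^2$ contains the compact segment $\{(t,t):0\le t\le1-\varepsilon\}$, and its boundary lies in $\partial\mathcal S$.

Put $t_0=0$. While $t_j\le1-\varepsilon$, let $t_{j+1}$ be the largest $t$ such that $(t_j,t)\in Q_\varepsilon$ if $j$ is even, or $(t,t_j)\in Q_\varepsilon$ if $j$ is odd. The increments $t_{j+1}-t_j$ are bounded below by a positive number depending on $\varepsilon$, so the process stops. The points
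$$(t_0,t_1),\ (t_2,t_1),\ (t_2,t_3),\ (t_4,t_3),\ \dots$$
lie in $\partial\mathcal S$, and consecutive ones differ by a multiple of $\xi$ or $\eta$. Hence $f$ has the same value at the first and the last.

The sets $Q_\varepsilon$ are uniformly bounded. Since $\mathcal S\cap\Pi=[B,A]$, every limit of points of $Q_\varepsilon$ as $\varepsilon\to0$ has the form $(t,t)$ with $0\le t\le1$. The first point has a zero coordinate, so it tends to $B$. The last has a coordinate exceeding $1-\varepsilon$, so it tends to $A$. By continuity, $f(A)=f(B)$.

**Step 3: $\dim C\ge3$.** We adapt the uniqueness argument of limited-angle tomography [8]. Let $L=\mathrm{span}(C)$, and let $\Omega$ be the nonempty open set of $\omega\in\mathbb R^n$ for which $\zeta\mapsto\omega^\top\zeta$ takes both signs on $C$.

For $\omega\in\Omega$, the hyperplane $\omega^\perp$ meets the relative interior of $C$. Thus $C\cap\omega^\perp$ is a closed pointed cone of dimension at least two that spans $L\cap\omega^\perp$. Such a cone is the convex hull of its relative boundary. That boundary lies in the relative boundary of $C$, whose nonzero vectors are null by induction. Lemma 3 therefore gives $\zeta^\top\Phi(\omega)=0$ for all $\zeta\in L\cap\omega^\perp$.

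For $\xi,\eta\in L$, take $\zeta=(\omega^\top\eta)\xi-(\omega^\top\xi)\eta$. We obtain
$$(\omega^\top\eta)\,\xi^\top\Phi(\omega)=(\omega^\top\xi)\,\eta^\top\Phi(\omega) \tag{4}$$
on $\Omega$, and hence on $\mathbb R^n$ by analyticity. Fix $\xi\in L\setminus\{0\}$ and $\eta\in L\setminus\mathbb R\xi$. On $\xi^\perp$ the right side of (4) vanishes, while $\omega^\top\eta\ne0$ on a dense subset. So $\xi^\top\Phi=0$ on $\xi^\perp$, and $\xi$ is null by Lemma 3. ∎

### A.2. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The implication $1\Rightarrow2$ is [2, Corollary 1], and $2\Rightarrow3\Rightarrow4$ is immediate from (1).

Assume 3. Every continuous function on $\mathcal A$ is pairwise identifiable, hence affine by Theorem 1. Any finitely many components can be assigned arbitrary values by a continuous function, so they are affinely independent. This gives 1.

Finally, let $\rho$ be a metric as in 4, and suppose that 1 fails. Replace $\mathcal S$ by a non-identifiable face of smallest dimension, so that all relative boundary points are identified. Since $\rho$ is convex and equals $d$ on $\mathcal A$, we have $\rho\le\mathrm{SWD}$. Lemma 1 gives
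$$\rho(r,s)\le\|r-s\|\le\mathrm{SWD}(r,s),$$
with equality throughout for boundary points.

Given $r\ne s$, extend $[r,s]$ to a maximal chord $[r',s']$. Write $r=ar'+(1-a)s'$ and $s=br'+(1-b)s'$, with $a>b$. Then
$$(r,s)=b\,(r',r')+(a-b)(r',s')+(1-a)(s',s'),$$
so $\mathrm{SWD}(r,s)\le(a-b)\|r'-s'\|=\|r-s\|$. Thus SWD is a metric on this face, contradicting $3\Rightarrow1$. ∎

*Proof of Corollary 2.* Consider the finitely many identities
$$A-B=a(A'-B')\qquad\text{and}\qquad A-B=a(A'-B')+b(A''-B''),$$
with $a,b>0$. In the first, we require $\{A,B\}$ and $\{A',B'\}$ to be distinct pairs of distinct components. In the second, we require $A'-B'$ and $A''-B''$ to be linearly independent. Replacing each difference by the corresponding distance turns each identity into a nontrivial linear equation for $d$.

Suppose that SWD is a metric and that $d$ satisfies none of these equations. Since $d(A,B)=\|A-B\|$, no two distinct pairs of components have parallel differences. The unit ball is the convex hull of the vectors $(A-B)/d(A,B)$, so every one-dimensional cell is generated by a difference. The norm is linear on cells, so no difference lies in the relative interior of a two-dimensional cell. Both statements hold equally for the submodel on each face.

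In Appendix A.1.2, pairwise identifiability of $f$ is used only for parallel differences, in Step 1, and for differences interior to a two-dimensional cell, in Step 2. That proof therefore shows that every function on $\mathcal A$ is affine. The model is then identifiable, a contradiction. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 2

By Lemma 1, $\|r-s\|\ge\rho(r,s)\ge\mathrm{SWD}(r,s)/D$, and $\|\cdot\|$ is a norm.

Take any $K$ components and a minimum spanning tree on them for $d$. For each edge $e=\{A_e,B_e\}$, of length $d_e$, put
$$\mu_e=(\delta_{A_e}-\delta_{B_e})/d_e,\qquad\xi_e=(A_e-B_e)/d_e.$$
Then $1/D\le\|\xi_e\|\le1$. Deleting $e$ splits the tree into two parts, which are at distance at least $d_e$ by minimality. Let $g_e$ equal $d_e$ on the part containing $A_e$ and $0$ on the other. This function is $1$-Lipschitz, with $\int g_e\,d\mu_e=1$ and $\int g_e\,d\mu_{e'}=0$ for $e'\ne e$.

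For $e\ne e'$, write $\mu_e-\mu_{e'}=c(\alpha-\beta)$, where $c>0$ and the mixing measures $\alpha,\beta$ have at most two atoms each. Their mixtures $r,s$ are identified, so
$$\|\xi_e-\xi_{e'}\|=c\|r-s\|\ge\frac cD\,W(\alpha,\beta;d)\ge\frac1D\int g_e\,d(\mu_e-\mu_{e'})=\frac1D.$$
The origin and the vectors $\xi_e$ are thus $K$ points of the unit ball at mutual distance at least $1/D$. Comparing the volumes of balls of radii $1/(2D)$ and $1+1/(2D)$ gives $K\le(1+2D)^n$. ∎

### B.2. Proof of Theorem 3

(a) Let $\mathcal S$ contain the Euclidean ball with center $o$ and radius $R$ in its affine hull. Let $\tilde r$ be the orthogonal projection of the empirical frequencies onto that hull. Since $\mathbb E\|\tilde r-r\|_2^2\le1/N$, we have $\|\tilde r-r\|_2\le(\eta N)^{-1/2}$ with probability at least $1-\eta$.

Put $\varepsilon=\min\{1,(R\sqrt{\eta N})^{-1}\}$. Let $\hat r=(1-\varepsilon)\tilde r+\varepsilon o$ if this point lies in $\mathcal S$, and $\hat r=o$ otherwise. On the above event,
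$$o'=o+\frac{1-\varepsilon}{\varepsilon}(\tilde r-r)\in\mathcal S\qquad\text{and}\qquad\hat r=(1-\varepsilon)r+\varepsilon o'.$$
Convexity gives $\mathrm{SWD}(\hat r,r)\le\varepsilon C_d$.

(b) By (1), $\mathrm{SWD}(r,s)\ge c_d\|r-s\|_1/2$. Theorem 2 then shows that $\mathrm{SWD}(r,s)/\|r-s\|_1$ is unbounded. Fix $r,s$ for which this ratio exceeds $6C/\sqrt b$. For large $N$, let $s'=(1-t)s+tr$, with $t\|r-s\|_1=\frac13\sqrt{b/N}$. By convexity,
$$\mathrm{SWD}(r,s)-\mathrm{SWD}(r,s')\ge t\,\mathrm{SWD}(r,s)>2C/\sqrt N.$$
On the other hand, $\chi^2(s'\,\|\,s)\le t^2\|r-s\|_1^2/b=1/(9N)$. The laws of the data under $(r,s')$ and $(r,s)$ therefore have Kullback–Leibler divergence at most $1/9$. By Pinsker's inequality, their total variation distance is less than $1/3$. Le Cam's two-point bound gives the claim. ∎

## Appendix C: Proofs for Section 5

### C.1. Proof of Proposition 1

Convexity of $d$ gives $d\le\mathrm{SWD}$. For the converse we use Edmonds' theorem [5]: given two matroids with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, the set of $x\ge0$ with $x(T)\le\min\{\mathrm{rk}_1(T),\mathrm{rk}_2(T)\}$ for all $T$ is the convex hull of the indicators of common independent sets.

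On $\{1,\dots,p\}^2$, let $\mathrm{rk}_j(T)$ be the rank of the projection of $T$ on the $j$th coordinate. These are matroid rank functions. Let $\pi$ be an optimal coupling of $r,s\in\mathcal S$. Since $m\,r(I)$ and $m\,s(I)$ are at most the rank of $I$, the vector $m\pi$ satisfies Edmonds' inequalities. Its total mass is $m$, so it is a convex combination of common independent sets of size $m$.

Each such set is the graph of a bijection between two bases. Dividing by $m$, we have written $\pi$ as a convex combination of couplings between pairs of components. By (1), $\mathrm{SWD}(r,s)\le d(r,s)$. ∎

### C.2. Proof of Theorem 4

We build the model by successive finite extensions, in the manner of the classical constructions of the Urysohn and Gurarii spaces.

Consider a finite tree with vertex set $V$, edge lengths $\ell_e>0$ and path metric $d$. For $w\in\mathbb R^V$ with zero sum, let $|w|=\sum_e\ell_e|w(V_e)|$, where $V_e$ is either side of the edge $e$. It is classical that $|\alpha-\beta|=W(\alpha,\beta;d)$. A *stage* is such a tree, together with a subspace $Z$ of zero-sum vectors. Writing $[w]=\min_{z\in Z}|w+z|$, we require two properties.

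**(P1)** If $u,v\ge0$, $u-v\in Z$ and $u$ has at most $k$ nonzero entries, then $u=v$.

**(P2)** If the probability vectors $\alpha,\beta$ have at most $k$ atoms each, then $[\alpha-\beta]=|\alpha-\beta|$.

We start from any tree on $k+1$ vertices, with $Z=\{0\}$.

**One extension.** A *request* is a triple $(\alpha,\beta,\delta)$, where $\alpha,\beta$ are rational probability vectors on $V$, the vector $\beta$ has more than $k$ atoms, and $\delta>[\alpha-\beta]$ is rational. To serve it, choose an integer $m>4k$ with $\delta(1-4k/m)\ge[\alpha-\beta]$. Attach $m$ new leaves to each atom $x$ of $\alpha$, by edges of length $\delta$. Let $\lambda$ give mass $\alpha_x/m$ to each leaf attached to $x$, and set
$$Z'=Z+\mathbb R(\lambda-\beta).$$
Then $W(\alpha,\lambda;d)=\delta$ and $Z'\cap\mathbb R^V=Z$.

To check (P1), let $v=u+z+t(\lambda-\beta)$, with $z\in Z$. Some new leaf lies outside the support of $u$, so $t\ge0$. Restricting to $V$ gives $v|_V+t\beta=u|_V+z$. By (P1) at the old stage, $z=0$ and $u|_V\ge t\beta$. Since $\beta$ has more than $k$ atoms, $t=0$, and so $u=v$.

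To check (P2), let $\pi$ move the mass of each new leaf to its parent. Let $w$ have zero sum and at most $2k$ nonzero entries on the new leaves. These entries carry $\lambda$-mass at most $2k/m$. For $z\in Z$ and $t\in\mathbb R$, with sums taken over the new leaves,
$$
\begin{aligned}
|w+z+t(\lambda-\beta)|&=|\pi w+z+t(\alpha-\beta)|+\delta\sum_y|w_y+t\lambda_y|\\
&\ge[\pi w]-|t|\,[\alpha-\beta]+\delta\sum_y|w_y|+\delta|t|(1-4k/m)\\
&\ge[\pi w]+\delta\sum_y|w_y|.
\end{aligned}
$$
Equality is attained with $t=0$, so the new seminorm satisfies $[w]'=[\pi w]+\delta\sum_y|w_y|$. Since $\pi$ does not increase the number of atoms, (P2) persists. Moreover, $[w]'=[w]$ for $w$ supported on $V$. In particular, earlier requests remain requests.

**The limit model.** Each stage has countably many requests, so we can order the extensions in such a way that every request is eventually served. Let $V_\infty$ and $Z_\infty$ be the unions of the vertex sets and of the subspaces.

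At each stage, choose finitely many functions $g:V\to[0,1]$ whose common annihilator among zero-sum vectors is $Z$. In each later extension, give $g$ the value $g^\top\beta$ on the new leaves, so that it annihilates $\lambda-\beta$. This produces a sequence $g_1,g_2,\dots:V_\infty\to[0,1]$. For $x\in V_\infty$, define a distribution on $\{1,2,\dots\}\times\{0,1\}$ by
$$A_x(j,1)=2^{-j}g_j(x),\qquad A_x(j,0)=2^{-j}(1-g_j(x)).$$
Two mixing measures on $V_\infty$ give the same mixture exactly when their difference lies in $Z_\infty$. By (P1), the $A_x$ are distinct, Assumption 1 holds, and mixtures of at most $k$ components are identified. Since $Z_\infty\ne\{0\}$, the model is not identifiable. We equip it with the path metric $d$.

It remains to show that $\mathrm{SWD}(r,s)=[\alpha-\beta]$ whenever $\alpha,\beta$ are mixing measures of $r,s$. The right side is a metric on mixtures, because $[\,\cdot\,]$ is a seminorm with kernel $Z_\infty$. The inequality $\ge$ follows from (1).

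For the reverse inequality, (P2) applies if both measures have at most $k$ atoms. Otherwise we may assume, by symmetry, that $\beta$ has more than $k$ atoms. If $\alpha$ and $\beta$ are rational, the served requests give $\mathrm{SWD}(r,s)\le W(\alpha,\lambda;d)=\delta$ for every rational $\delta>[\alpha-\beta]$. For fixed supports, both sides are finite convex functions of the positive weights, and hence continuous. The inequality therefore extends to all $\alpha$ and $\beta$. ∎
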